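# Constrained Low-rank Matrix Estimation: The Replica Formula from Convexity and a Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesieur, Krzakala and Zdeborová derived the free energy and the minimum mean-squared error of Bayes-optimal low-rank matrix estimation by the replica and cavity methods. We give a short proof of their formulas. One argument covers the symmetric and the bipartite model, every fixed rank, every prior with a finite second moment, and a general output channel. It needs no adaptive interpolation, cavity computation or Hamilton–Jacobi equation, and no concentration of the overlap. The lower bound is a known tangent inequality. For the upper bound we project the signal on the leading eigenvectors of its posterior second-moment matrix, and control the projection by applying Markov's inequality to a likelihood ratio.

## I. Introduction

### A. Problem setting

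We consider the recovery of a matrix of fixed rank $r$ from noisy observations of its entries, in the two planted models of [1].

* **Symmetric model.** The matrix $X\in\mathbb R^{N\times r}$ has independent rows $x_i\sim P_X$. To each edge $e=(i,j)$ with $1\le i<j\le N$ we attach $\theta_e=x_i^\top x_j$.
* **Bipartite model.** The matrices $U\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{M\times r}$ have rows $u_i\sim P_U$ and $v_j\sim P_V$, all independent. To each edge $e=(i,j)$ with $i\le N$, $j\le M$ we attach $\theta_e=u_i^\top v_j$. Here $X$ denotes the block-diagonal matrix $\mathrm{diag}(U,V)$.

Given $X$, the observations $Y_e$ are independent, with law $P_{\rm out}(\cdot\,|\,\theta_e/\sqrt N)$. Write $P_w=P_{\rm out}(\cdot\,|\,w)$ and $\ell_w=dP_w/dP_0$. The free energy, with the sign and normalization of [1], is

$$
\Phi_N=\frac1N\,\mathbb E\log\int dP(x)\prod_e \ell_{\theta_e(x)/\sqrt N}(Y_e), \tag{1}
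$$

where $P$ is the law of $X$. Thus $N\Phi_N$ is the relative entropy of the law of $Y$ with respect to pure noise $\bigotimes_e P_0$.

Relative entropy is denoted by $D(\cdot\|\cdot)$. For vectors and matrices, $a\cdot b$ is the entrywise scalar product and $|a|$ its norm. The symbol $\preceq$ is the positive semidefinite order. The arrays $W,W'$ are standard Gaussian and independent of each other and of the signal. Constants $C$ do not depend on $N$.

### B. The large size limit and assumptions

We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The priors are only required to have finite second-moment matrices, denoted by $\Sigma_x,\Sigma_u,\Sigma_v$.

In [1] the channel is required to admit a second-order expansion at $w=0$. We make this precise as follows. Let $J$ be an open interval around $0$ that contains $\theta_e/\sqrt N$ almost surely for large $N$. For bounded priors, $J$ may be arbitrarily small.

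**Assumption (C).** For $w\in J$ we have $P_w\ll P_0$. As $w\to0$, the ratio $(\ell_w-1)/w$ converges in $P_0$-probability to a score $S$, with Fisher information

$$
\lambda=\frac1\Delta=\mathbb E_{P_0}S^2\in(0,\infty).
$$

The ratio $D(P_w\|P_0)/w^2$ is bounded on $J\setminus\{0\}$ and tends to $\lambda/2$ as $w\to 0$.

The three noise channels treated in [1] satisfy (C). These are Gaussian noise, where $D=w^2/2\Delta$, two-sided exponential noise, where $D=|w|+e^{-|w|}-1$, and the dense stochastic block model. Appendix B checks (C) for every channel whose log-likelihood has a bounded second derivative in $w$.

### C. Main results and related work

For a prior $P_X$ on $\mathbb R^r$, a sample $x_0\sim P_X$ and a matrix $A\succeq0$, define

$$
\psi_X(A)=\mathbb E\log\int dP_X(x)\,e^{x^\top(Ax_0+\sqrt A\,W)-x^\top Ax/2},
\qquad
f^{\rm SE}_X(A)=\mathbb E[\hat x\hat x^\top],
$$

where $\hat x=\mathbb E[x_0\,|\,\sqrt A\,x_0+W]$. The same notation is used for $P_U$ and $P_V$. In the symmetric case, the replica free energy and the fixed-point equation of the state evolution are

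$$
\phi_{\rm RS}(M_x)=\psi_X\Big(\frac{M_x}{\Delta}\Big)-\frac{|M_x|^2}{4\Delta},
\qquad M_x=f_X^{\rm SE}\Big(\frac{M_x}\Delta\Big). \tag{2}
$$

In the bipartite case they are

$$
\begin{gathered}
\phi_{\rm RS}(M_u,M_v)=\psi_U\Big(\frac{\alpha M_v}{\Delta}\Big)+\alpha\,\psi_V\Big(\frac{M_u}{\Delta}\Big)-\frac{\alpha\, M_u\cdot M_v}{2\Delta},\\
M_u=f_U^{\rm SE}\Big(\frac{\alpha M_v}\Delta\Big),\qquad M_v=f_V^{\rm SE}\Big(\frac{M_u}\Delta\Big).
\end{gathered}\tag{3}
$$

We call a fixed point *optimal* if it maximizes $\phi_{\rm RS}$ among fixed points. The paper [1] has no numbered theorems. Its central assertion, which determines the information-theoretic thresholds in its phase diagrams, is the following.

**Theorem 1.** *Assume that the priors have finite second moments and that the channel satisfies (C).*

**(a) Free energy.** *Optimal fixed points exist, and $\Phi_N$ converges to the value $\Phi$ of $\phi_{\rm RS}$ at them. In the symmetric and the bipartite case respectively,*

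$$
\Phi=\max_{M_x\succeq0}\phi_{\rm RS}(M_x),\qquad
\Phi=\max_{M_v\succeq0}\ \inf_{M_u\succeq0}\phi_{\rm RS}(M_u,M_v). \tag{4}
$$

*The mutual information $I(X;Y)/N$ converges to $|\Sigma_x|^2/4\Delta-\Phi$, respectively to $\alpha\,\Sigma_u\cdot\Sigma_v/2\Delta-\Phi$.*

**(b) Error on the matrix.** *Let $\Delta$ lie outside a countable set that depends only on the priors and $\alpha$. For any optimal fixed point, the minimum mean-squared error (MMSE) $\mathbb E(\theta_e-\mathbb E[\theta_e|Y])^2$ converges to $|\Sigma_x|^2-|M_x|^2$, respectively to $\Sigma_u\cdot\Sigma_v-M_u\cdot M_v$.*

**(c) Error on the factors.** *In the symmetric case, let $M_x$ be an optimal fixed point of largest trace. For every $\Delta$,*

$$
\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\Big|\frac1N\mathbb E\big|X-\mathbb E[X\,|\,Y,\sqrt\epsilon X+W']\big|^2-\mathrm{Tr}(\Sigma_x-M_x)\Big|=0 .
$$

*In the bipartite case the same holds for $U$, with an optimal fixed point of largest $\mathrm{Tr}\,M_u$. It holds for $V$, normalized by $1/M$, with one of largest $\mathrm{Tr}\,M_v$.*

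The vanishing side information in (c) breaks the symmetries of the model and cannot be dropped. For an even prior $P_X$, for instance, $\mathbb E[X|Y]=0$ at every noise level.

The formula for Gaussian noise has several proofs. They use Guerra interpolation with spatial coupling [2, 3], the Aizenman–Sims–Starr scheme [4, 5], adaptive interpolation [6, 7], or Hamilton–Jacobi equations [8, 9]. The two shortest that we know are the following.

El Alaoui and Krzakala [10] treat the symmetric rank-one model by two interpolations, one of them at fixed overlap with the signal. Their argument needs a remainder term to have a sign, which fails in the bipartite model.

Camilli, Contucci and Mingione [11, Appendix B] remove the sign condition, for models with one scalar overlap per species. They use two tangent inequalities and prove that the overlap concentrates at one endpoint. This is the closest work to the present one. For $r>1$ the overlap is a matrix, and its concentration under a perturbation is a substantial result of its own; see [12] and [7, Sections 6–7].

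Our proof needs neither the sign condition nor the concentration of the overlap, and higher rank costs nothing extra. Its ingredients and their origins are as follows.

* **Convexity** (Section II). The free energy of a Gaussian channel is jointly convex in the signal-to-noise ratios. This is due to Payaró and Palomar [13], building on the I-MMSE formula [14], and it is central in [9, 11]. Appendix A recalls the proof.
* **Lower bound** (Section III B). This is one tangent inequality, as in [11].
* **Upper bound** (Section III C). This is the new step. We replace the overlap by the Gram matrix of a low-dimensional projection of the signal, and show that every limiting value of this random matrix obeys the inequality we need. Cutting off a spectrum is familiar from weak regularity [15], and Markov's inequality for likelihood ratios from coding converses [16]. Reeves [7] used pointwise log-likelihood identities for a related purpose, namely to prove overlap concentration.
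* **Channel universality** (Section IV). We replace the observations one at a time, in the spirit of the Lindeberg arguments of [2, 17]. Each replacement is controlled by the chain rule and a weak-signal expansion of classical type [18]. This requires neither third derivatives nor a bounded prior, and it also gives the MMSE.

Apart from elementary facts, we quote only two variance bounds [19, Chapter 3]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. A function of $n$ independent variables that changes by at most $c$ when one variable is changed has variance at most $nc^2/4$.

## II. Preliminaries on Gaussian channels

### A. Convexity of the free energy

Let $T$ be a random vector in $\mathbb R^k$ with $\|T\|^2=\mathbb E|T|^2<\infty$. The density of $T+W$ with respect to the standard Gaussian measure, and its free energy, are

$$
Z_T(y)=\int dP_T(t)\,e^{t\cdot y-|t|^2/2},\qquad F(T)=\mathbb E\log Z_T(T+W).
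$$

Positivity and convexity of relative entropy give $0\le F(T)\le\frac12\|T\|^2$.

**Lemma 2.**

(a) *The function $s\mapsto F(\sqrt{s_1}\,T_1,\dots,\sqrt{s_k}\,T_k)$ is convex and $C^1$ on $[0,\infty)^k$. Its derivative in $s_a$ is $\frac12\mathbb E\hat T_a^2$, where $\hat T$ is the conditional mean of $T$ given $(\sqrt{s_b}\,T_b+W_b)_{b\le k}$. This derivative is jointly continuous in $s$ and $T\in L^2$.*

(b) *For jointly distributed $T,T'$ in $\mathbb R^k$, we have $|F(T)-F(T')|\le\max(\|T\|,\|T'\|)\,\|T-T'\|$.*

Both parts are proved in Appendix A. Part (b) is a form of the Wasserstein continuity of entropy [20].

### B. Common notation for the symmetric and the bipartite case

Let $d$ be the number of columns of $X$, so $d=r$ or $d=2r$. Let $\mathcal C$ be the cone of positive semidefinite $d\times d$ matrices. In the bipartite case, elements of $\mathcal C$ and configurations $x$ are always block diagonal. We use the following dictionary.

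| | Symmetric | Bipartite |
|---|---|---|
| $q$ | $M_x$ | $\mathrm{diag}(q_u,q_v)=\mathrm{diag}(M_u,\alpha M_v)$ |
| $\Sigma$ | $\Sigma_x$ | $\mathrm{diag}(\Sigma_u,\alpha\Sigma_v)$ |
| $\psi(A)$ | $\psi_X(A)$ | $\psi_U(A_u)+\alpha\psi_V(A_v)$ |
| $m(A)$ | $f_X^{\rm SE}(A)$ | $\mathrm{diag}(f^{\rm SE}_U(A_u),\alpha f^{\rm SE}_V(A_v))$ |
| $H(q)$ | $\frac12\, q\cdot q$ | $q_u\cdot q_v$ |
| $\nabla H(q)$ | $q$ | $\mathrm{diag}(q_v,q_u)$ |

Both (2) and (3) then read

$$
\phi_{\rm RS}(q)=\psi(\lambda\nabla H(q))-\tfrac\lambda2H(q),\qquad q=m(\lambda\nabla H(q)). \tag{5}
$$

Let $T(x)$ be the vector $(\theta_e(x)/\sqrt N)_e$. In the symmetric case we append the diagonal entries $|x_i|^2/\sqrt{2N}$, which are removed in Section IV A. Expanding the scalar product gives

$$
T(x)\cdot T(x')=N\,H(x^\top x'/N) \tag{6}
$$

for all real configurations $x,x'$, whether or not they lie in the support of the prior.

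Sections III A–C use only (6) and the fact that $H$ is a fixed polynomial with $\nabla H(q)\in\mathcal C$ for $q\in\mathcal C$. The gradient is taken in the linear span of $\mathcal C$. In particular, $H$ is nondecreasing on $\mathcal C$.

## III. Replica free energy

For $q\in\mathcal C$ put

$$
\psi^*(q)=\sup_{A\in\mathcal C}\Big\{\tfrac12A\cdot q-\psi(A)\Big\},\qquad
\mathcal P_\lambda(q)=\tfrac\lambda2H(q)-\psi^*(q),\qquad
\Phi(\lambda)=\max_{q\in\mathcal C}\mathcal P_\lambda(q).
$$

The function $\psi^*$ is convex, nonnegative and lower semicontinuous. Since $0\le\psi(A)\le\frac12A\cdot\Sigma$, it vanishes at $0$ and is infinite unless $q\preceq\Sigma$. Hence the maximizers of $\mathcal P_\lambda$ form a nonempty compact set, and $\Phi$ is convex and Lipschitz in $\lambda$.

The core of Theorem 1 is the following statement.

**Proposition 3.** *If the priors have bounded support, then $\frac1NF(\sqrt\lambda\,T(X))\to\Phi(\lambda)$ for every $\lambda\ge0$.*

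### A. Relation to the state evolution

This subsection does not need bounded priors. For $A,B\in\mathcal C$, apply Lemma 2(a) to $(\sqrt A\,x_0,\sqrt B\,x_0)$, block by block in the bipartite case. It shows that

$$
(a,b)\mapsto\psi(aA+bB)\ \text{ is convex, with gradient }\ \tfrac12\big(A\cdot m(A),\,B\cdot m(A)\big)\ \text{ at }(1,0). \tag{7}
$$

In particular $\psi(B)\ge\psi(A)+\frac12(B-A)\cdot m(A)$ for all $B\in\mathcal C$. This means that

$$
\psi^*(m(A))=\tfrac12A\cdot m(A)-\psi(A). \tag{8}
$$

**Lemma 4.** *For every maximizer $q_0$ of $\mathcal P_\lambda$ there is a maximizer $q\succeq q_0$ with $q=m(\lambda\nabla H(q))$.*

*Proof.* Among the maximizers $q\succeq q_0$, choose one of largest trace. Set $A=\lambda\nabla H(q)$ and $p=m(A)$. By convexity of $\psi^*$, as $t\downarrow0$,

$$
0\ge\mathcal P_\lambda(q+t(p-q))-\mathcal P_\lambda(q)\ge t\Big[\tfrac12A\cdot(p-q)-\psi^*(p)+\psi^*(q)\Big]+O(t^2).
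$$

With (8), this gives $\psi^*(q)\le\frac12A\cdot q-\psi(A)$. So $A$ attains the supremum that defines $\psi^*(q)$.

By (7), the first-order conditions for that supremum are $A\cdot q=A\cdot p$ and $B\cdot q\le B\cdot p$ for all $B\in\mathcal C$. The first gives $\psi^*(p)=\psi^*(q)$. The second gives $q\preceq p$, and hence $H(q)\le H(p)$. Therefore $p$ is also a maximizer, and the choice of $q$ forces $p=q$. ∎

### B. Lower bound: a tangent plane

In this subsection and the next, the priors are bounded. For $A\in\mathcal C$ consider the observations

$$
Y=\sqrt\lambda\,T(X)+W,\qquad Y'=X\sqrt A+W'.
$$

Their free energy is $f_N(\lambda,A)=\frac1NF(\sqrt\lambda\,T(X),X\sqrt A)$, and we write $f_N(\lambda)=f_N(\lambda,0)$. The rows decouple at $\lambda=0$, so $f_N(0,A)\to\psi(A)$.

By Lemma 2(a), the function $(\lambda,s)\mapsto f_N(\lambda,sA)$ is convex. Let $X'$ be a posterior sample, conditionally independent of $X$ given the observations, and let $R=X^\top X'/N$. By Lemma 2(a) and (6),

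$$
\partial_\lambda f_N(\lambda,sA)=\tfrac12\mathbb E H(R),\qquad \partial_sf_N(\lambda,sA)=\tfrac12\mathbb E[A\cdot R]. \tag{9}
$$

At $(\lambda,s)=(0,1)$, the pairs of corresponding rows of $X$ and $X'$ are independent. So the bounded matrix $R$ tends to $m(A)$ by the law of large numbers. Evaluating the tangent plane at $(0,1)$ at the point $(\lambda,0)$ gives

$$
\liminf_N f_N(\lambda)\ \ge\ \psi(A)+\tfrac\lambda2H(m(A))-\tfrac12A\cdot m(A)\ =\ \mathcal P_\lambda(m(A)), \tag{10}
$$

where the equality is (8). By Lemma 4, some $m(A)$ maximizes $\mathcal P_\lambda$. Hence $\liminf_N f_N(\lambda)\ge\Phi(\lambda)$.

### C. Upper bound: projecting the signal

The slope $f_N'(\lambda)$ can be large only if a large part of $X$ lies in a low-dimensional subspace determined by $Y$. In that case the additional observation $Y'$ is easily distinguished from noise, so it adds much free energy. Convexity limits how much it can add.

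The next lemma makes the first two statements precise. We write $o_P(1)$ for a term that tends to zero in probability.

**Lemma 5.** *Fix $\lambda>0$. There are uniformly bounded random matrices $Q_N\in\mathcal C$ such that*

$$
f_N'(\lambda)\le\tfrac12\mathbb EH(Q_N)+o(1), \tag{11}
$$

*and, for every fixed $A\in\mathcal C$,*

$$
\tfrac12A\cdot Q_N\le f_N(\lambda,A)-f_N(\lambda)+o_P(1). \tag{12}
$$

*Proof.* The positive semidefinite matrix $G=\frac1N\mathbb E[XX^\top|Y]$ has trace at most $C$. Let $\Pi$ be its spectral projection for the eigenvalues that are at least $N^{-1/2}$. The rank $k$ of $\Pi$ is at most $C\sqrt N$. Define

$$
Q_N=\frac1N X^\top\Pi X .
$$

In the bipartite case $G$ and $\Pi$ are block diagonal. So in both cases $\Pi X$ is a configuration and $Q_N\in\mathcal C$.

*Proof of (11).* Let $X'$ be a posterior sample given $Y$. Then

$$
\mathbb E\Big[\,\big|R-\tfrac1NX^\top\Pi X'\big|^2\,\Big|\,Y\Big]=\mathrm{Tr}\big[((I-\Pi)G)^2\big]\le N^{-1/2}\,\mathrm{Tr}\,G .
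$$

Since $H$ is Lipschitz on bounded sets, (9) and (6) give

$$
2f_N'(\lambda)=\tfrac1N\mathbb E\big[T(\Pi X)\cdot T(\Pi X')\big]+o(1)\le\tfrac1N\mathbb E|T(\Pi X)|^2+o(1)=\mathbb EH(Q_N)+o(1).
$$

The inequality is Cauchy–Schwarz, since $\Pi X$ and $\Pi X'$ have the same law.

*Proof of (12).* Let $Z$ and $Z'$ be the densities of $Y$ and of $(Y,Y')$ with respect to the standard Gaussian measures. Then $Z'/Z$ is the conditional density of $Y'$ given $Y$. For fixed $Y$, the function

$$
\rho=N^{-kd/2}\exp\Big(\frac{1-1/N}{2}\,|\Pi Y'|^2\Big)
$$

is also a probability density in $Y'$ with respect to the standard Gaussian measure. Indeed, it raises the variance from $1$ to $N$ in $kd$ directions. Hence $\mathbb E[\rho Z/Z']=1$. By Markov's inequality, with probability at least $1-1/N$,

$$
\log\rho\le\log Z'-\log Z+\log N. \tag{13}
$$

On the left, $|\Pi X\sqrt A|^2=N\,A\cdot Q_N$. Also $\mathbb E|\Pi W'|^2=d\,\mathbb Ek=O(\sqrt N)$, because $W'$ is independent of $\Pi$. Since $k\log N=o(N)$, we obtain

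$$
\tfrac1N\log\rho=\tfrac12A\cdot Q_N+o_P(1).
$$

On the right, $\log Z'$ is a $C\sqrt N$-Lipschitz function of $(W,W')$. The signal enters the exponent in $Z'$ only through $\lambda NH(x^\top X/N)+A\cdot x^\top X$. So changing one row of $X$ changes $\log Z'$ by at most $C$. The two variance bounds quoted in Section I C give $\mathrm{Var}(\log Z')\le CN$, and likewise for $Z$. Therefore

$$
\tfrac1N(\log Z'-\log Z)=f_N(\lambda,A)-f_N(\lambda)+o_P(1),
$$

and (12) follows from (13). ∎

*Proof of Proposition 3.* The functions $f_N(\lambda)$ are convex and uniformly Lipschitz, and they vanish at $0$. By the Arzelà–Ascoli theorem and the lower bound, it suffices to prove $f\le\Phi$ for every subsequential limit $f$. By continuity, it suffices to do so at each $\lambda>0$ where the convex function $f$ is differentiable. At such a point, $f_N'(\lambda)\to f'(\lambda)$ along the subsequence.

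Pass to a further subsequence along which $Q_N$ converges in law. Let $q$ maximize $H$ on the compact support of the limit law. By (11),

$$
f'(\lambda)\le\tfrac12H(q). \tag{14}
$$

For $A\in\mathcal C$ and $0<s<1$, joint convexity gives

$$
f_N(\lambda,sA)\le(1-s)f_N\Big(\frac\lambda{1-s}\Big)+s\,f_N(0,A).
$$

Insert this in (12), applied to $sA$, and pass to the limit. The resulting inequality holds almost surely under the limit law, and hence on its whole support. In particular,

$$
\tfrac s2A\cdot q\le(1-s)f\Big(\frac\lambda{1-s}\Big)-f(\lambda)+s\,\psi(A).
$$

Divide by $s$, let $s\downarrow0$, and take the supremum over $A$. This gives $\psi^*(q)\le\lambda f'(\lambda)-f(\lambda)$. By (14),

$$
f(\lambda)\le\tfrac\lambda2H(q)-\psi^*(q)\le\Phi(\lambda).\qquad ∎
$$

### D. Summary for the symmetric and the bipartite case

We now identify $\Phi(\lambda)$ with the expressions in Theorem 1(a), for any priors with finite second moments.

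In both models $q\cdot\nabla H(q)=2H(q)$. So (5) and (8) give $\mathcal P_\lambda(q)=\phi_{\rm RS}(q)$ at every fixed point. By Lemma 4, optimal fixed points exist and have the value $\Phi(\lambda)$. They are exactly the fixed points that maximize $\mathcal P_\lambda$.

In the **symmetric case**, take any $M_x\succeq0$ and put $p=m(\lambda M_x)$. By (8),

$$
\Phi(\lambda)\ge\mathcal P_\lambda(p)=\phi_{\rm RS}(M_x)+\tfrac\lambda4|p-M_x|^2 .
$$

This proves the first formula in (4).

In the **bipartite case**, $\psi^*(q)=\psi_U^*(M_u)+\alpha\psi_V^*(M_v)$, where $\psi^*_U$ and $\psi^*_V$ are defined as $\psi^*$ is. By (8) for $P_U$, and then by the definition of $\psi_V^*$,

$$
\max_{M_u\succeq0}\mathcal P_\lambda(q)=\psi_U(\lambda\alpha M_v)-\alpha\psi_V^*(M_v)=\inf_{M_u\succeq0}\phi_{\rm RS}(M_u,M_v).
$$

Maximizing over $M_v$ proves the second formula in (4).

## IV. General priors and output channels

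We return to the model (1). For use in part (c), let $\Phi_N(B)$ be its free energy when $X\sqrt B+W'$ is observed as well, with $B\in\mathcal C$. Thus $\Phi_N(0)=\Phi_N$. We prove that

$$
\Phi_N(B)\ \longrightarrow\ \Phi(\lambda,B):=\max_{q\in\mathcal C}\Big\{\mathcal P_\lambda(q)+\tfrac12B\cdot q\Big\}. \tag{15}
$$

### A. Gaussian noise and priors with a finite second moment

Let the channel be Gaussian with variance $\Delta$. Append the entries of $x\sqrt{B/\lambda}$ to $T(x)$. This adds $B\cdot q/\lambda$ to $H$ and preserves the properties listed after (6). In this subsection, $H$ and $\mathcal P_\lambda$ include the extra term.

For bounded priors, (15) is now Proposition 3, up to the diagonal entries appended in the symmetric case. These form a vector of norm $O(1)$, while $\|T(X)\|=O(\sqrt N)$. By Lemma 2(b), setting them to zero changes $F$ by $O(\sqrt N)$.

For unbounded priors, replace each row $x$ by $x\mathbf 1_{|x|\le K}$. The two rows in $\theta_e$ are independent, so the truncated $\theta_e$ converges to $\theta_e$ in $L^2$ as $K\to\infty$. By Lemma 2(b), the truncated free energy converges to $\Phi_N(B)$ uniformly in $N$.

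The right side of (15) converges too. By Lemma 4, it is the maximum of the explicit expression $\mathcal P_\lambda(m(A))$ in (10) over $A\in\mathcal C$ with $|A|\le C$. Here $C$ is independent of $K$, because every maximizer satisfies $q\preceq\Sigma$. By Lemma 2, $\psi(A)$ and $m(A)$ are jointly continuous in $A$ and in the row variables in $L^2$. The maximum over this compact set therefore converges as $K\to\infty$. This proves (15) for Gaussian noise.

### B. Output channel universality

Suppose that we add the observation $Y_e$ to other data $\mathcal G$. By the chain rule, the relative entropy with respect to pure noise increases by $\mathbb E\,D(P_{Y_e|\mathcal G}\|P_0)$. To leading order, this increment depends on the channel only through $\lambda$.

**Lemma 6.** *Assume (C). Let $\theta=\theta_e$, and suppose that $Y_e$ has law $P_{\theta/\sqrt N}$ given $(\theta,\mathcal G)$. Then, uniformly in $\mathcal G$,*

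$$
N\,\mathbb E\,D(P_{Y_e|\mathcal G}\|P_0)=\tfrac\lambda2\,\mathbb E\hat\theta^2+o(1),\qquad\hat\theta=\mathbb E[\theta|\mathcal G].
$$

*Proof.* It suffices to treat an arbitrary sequence $\mathcal G=\mathcal G_N$. Let $y\sim P_0$ be independent of $(\theta,\mathcal G)$. Write $S=S(y)$ and

$$
\xi_N=\sqrt N\big(\ell_{\theta/\sqrt N}(y)-1\big),\qquad\eta_N=\mathbb E[\xi_N|\mathcal G,y].
$$

Let $h(t)=(1+t)\log(1+t)-t$ and $h_N(t)=Nh(t/\sqrt N)$. The functions $h_N$ are nonnegative and convex, vanish at $0$, and tend to $t^2/2$ locally uniformly. The quantity to be computed is $\mathbb Eh_N(\eta_N)$.

By (C), $\xi_N\to\theta S$ in probability. By (C) and dominated convergence,

$$
\mathbb Eh_N(\xi_N)=N\,\mathbb E\,D(P_{\theta/\sqrt N}\|P_0)\to\tfrac12\mathbb E(\theta S)^2 .
$$

Scheffé's lemma shows that $h_N(\xi_N)$ is uniformly integrable. For large $N$, convexity gives $|t|\le1+3h_N(t)$. So $\xi_N$ is uniformly integrable too, and $\xi_N\to\theta S$ in $L^1$.

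Taking conditional expectations gives $\eta_N-\hat\theta S\to0$ in $L^1$. Since $\hat\theta S$ is bounded in $L^2$, it follows that

$$
h_N(\eta_N)-\tfrac12(\hat\theta S)^2\to0\quad\text{in probability.}
$$

By Jensen's inequality, the two terms are bounded by conditional expectations of $h_N(\xi_N)$ and of $\frac12(\theta S)^2$. They are therefore uniformly integrable, and their expectations differ by $o(1)$. Finally, $\mathbb E(\hat\theta S)^2=\lambda\,\mathbb E\hat\theta^2$. ∎

Now replace the observations $Y_e$, one at a time, by Gaussian observations with the same Fisher information. At each step apply Lemma 6 to both channels, with $\mathcal G$ generated by all the other current observations. The relative entropy changes by $o(1/N)$, uniformly over the $O(N^2)$ steps. Hence $\Phi_N(B)$ changes by $o(1)$, and (15) holds for every channel satisfying (C).

For the mutual information, note that $N^{-2}\sum_e\mathbb E\theta_e^2\to H(\Sigma)$. Therefore

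$$
\frac1NI(X;Y)=\frac1N\sum_e\mathbb E\,D(P_{\theta_e/\sqrt N}\|P_0)-\Phi_N\ \longrightarrow\ \tfrac\lambda2H(\Sigma)-\Phi(\lambda).
$$

Together with Section III D, this proves Theorem 1(a).

### C. Minimum mean-squared error

*Proof of Theorem 1(b).* Let $a_N=N^{-2}\sum_e\mathbb E\big[\mathbb E[\theta_e|Y]^2\big]$, and fix $0<s<\lambda$.

First give each edge in turn an extra Gaussian observation of Fisher information $s$. By the replacement argument, the final model has limiting free energy $\Phi(\lambda+s)$. At every step the available data include $Y$, so Lemma 6 gives

$$
\Phi(\lambda+s)-\Phi(\lambda)\ge\tfrac s2\limsup_N a_N .
$$

Next erase each $Y_e$ independently with probability $s/\lambda$. The resulting channel satisfies (C) with Fisher information $\lambda-s$. Restore the original observations one edge at a time, and apply Lemma 6 to both channels. At every step the data on the other edges are a randomized function of $Y$, so

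$$
\Phi(\lambda)-\Phi(\lambda-s)\le\tfrac s2\liminf_N a_N .
$$

Thus $a_N\to2\Phi'(\lambda)$ wherever the convex function $\Phi$ is differentiable, which excludes at most countably many $\lambda$.

If $q$ maximizes $\mathcal P_\lambda$, the affine function $t\mapsto\mathcal P_t(q)$ touches $\Phi$ from below at $\lambda$. Hence $2\Phi'(\lambda)=H(q)$, and

$$
\frac1{N^2}\sum_e\mathbb E(\theta_e-\mathbb E[\theta_e|Y])^2\to H(\Sigma)-H(q).
$$

All edges contribute equally, and their number is asymptotic to $N^2/2$ or $\alpha N^2$. This proves (b). ∎

*Proof of Theorem 1(c).* Let $B\in\mathcal C$ be the projection on the columns of the factor considered, so $B=I$ in the symmetric case. Let $\beta$ be the largest value of $B\cdot q$ over the maximizers of $\mathcal P_\lambda$. By Lemma 4, it is attained at an optimal fixed point. As $\epsilon\downarrow0$,

$$
\Phi(\lambda,\epsilon B)=\Phi(\lambda)+\tfrac\epsilon2\beta+o(\epsilon). \tag{16}
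$$

The lower bound in (16) is immediate. For the upper bound, let $q_\epsilon$ attain $\Phi(\lambda,\epsilon B)$. Then $\Phi(\lambda,\epsilon B)\le\Phi(\lambda)+\frac\epsilon2B\cdot q_\epsilon$. By upper semicontinuity, every limit point of $q_\epsilon$ maximizes $\mathcal P_\lambda$, which gives (16).

Let $\hat X=\mathbb E[X\,|\,Y,\sqrt\epsilon XB+W']$. Apply Lemma 2(a) to the conditional law of $XB$ given $Y$, and average over $Y$. Convexity and the chain rule give

$$
\Phi_N(\epsilon B)-\Phi_N(0)\le\frac\epsilon{2N}\,\mathbb E|\hat XB|^2\le\Phi_N(2\epsilon B)-\Phi_N(\epsilon B).
$$

By (15) and (16), both outer terms have limits $\frac\epsilon2\beta+o(\epsilon)$ as $N\to\infty$. Since $\frac1N\mathbb E|XB|^2\to B\cdot\Sigma$, the error $\frac1N\mathbb E|(X-\hat X)B|^2$ tends to $B\cdot\Sigma-\beta$ in the stated double limit. The dictionary of Section II B turns this into (c). ∎

## V. Discussion and perspective

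The overlap of two posterior samples need not concentrate in the unperturbed model, for instance when the prior has a symmetry. The proof avoids this question because (12) holds with high probability, and not only on average. It therefore constrains every limiting value of $Q_N$, and we may use the value at which $H$ is largest.

Proposition 3 does not use that $H$ is quadratic. If $x^{(1)},\dots,x^{(r)}$ are the columns of $x$, it applies to $T(x)=N^{(1-p)/2}\sum_a(x^{(a)})^{\otimes p}$ and $H(q)=\sum_{a,b}q_{ab}^p$. The gradient condition follows from the Schur product theorem. For bounded i.i.d. rows, this recovers the formula of [9] for symmetric tensors of any order, odd or even.

The compactness step gives no rate of convergence, whereas adaptive interpolation does [7]. We have treated the state evolution only as a fixed-point equation. That it also tracks the iterates of message passing is a separate, algorithmic statement [21]. The formulas of [1] outside the Bayes-optimal setting are stated there under the hypothesis of replica symmetry, and we make no claim about them.

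## Appendix A: Derivatives of the Gaussian free energy

*Proof of Lemma 2(b).* The function $\log Z_T$ is convex, and its gradient at $T+W$ is $\hat T=\mathbb E[T|T+W]$. It lies between an affine function and $|y|^2/2$, so the expectations below are finite. Positivity of $D(P_{T'+W}\|P_{T+W})$, followed by convexity, gives

$$
F(T')\ge\mathbb E\log Z_T(T'+W)\ge F(T)+\mathbb E[\hat T\cdot(T'-T)]\ge F(T)-\|T\|\,\|T'-T\| .
$$

Exchanging $T$ and $T'$ completes the proof. ∎

*Proof of Lemma 2(a).* First let $T$ be bounded, and put

$$
Z(s,y)=\int dP_T(t)\,\exp\sum_a\big(y_at_a-\tfrac12s_at_a^2\big),\qquad Z_a=\partial_{y_a}Z .
$$

Then $Z(s,\cdot)$ is the density of $(s_aT_a+\sqrt{s_a}\,W_a)_a$ with respect to the law of $\sqrt s\,W=(\sqrt{s_a}\,W_a)_a$. So the free energy is $F(s)=\mathbb E[(Z\log Z)(s,\sqrt s\,W)]$. The posterior mean of $T_a$ is $Z_a/Z$, and the posterior covariance is $\Gamma_{ab}=\partial_{y_b}(Z_a/Z)$.

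By Gaussian integration by parts, differentiating an average of this form in $s_a$ amounts to applying $L_a=\partial_{s_a}+\frac12\partial_{y_a}^2$ to the integrand. This is justified because all the functions involved grow at most exponentially in $y$. It extends to $s_a=0$ by continuity. Since $L_aZ=L_aZ_b=0$ for all $a,b$, we have

$$
L_a(Z\log Z)=\frac{Z_a^2}{2Z},\qquad L_b\Big(\frac{Z_a^2}{Z}\Big)=Z\,\Gamma_{ab}^2 .
$$

Hence $\partial_aF=\frac12\mathbb E\hat T_a^2$ and $\partial_a\partial_bF=\frac12\mathbb E\,\Gamma_{ab}^2$. The Hessian is positive semidefinite, because

$$
\sum_{a,b}c_ac_b\Gamma_{ab}^2=\big|\Gamma^{1/2}\,\mathrm{diag}(c)\,\Gamma^{1/2}\big|^2\ge0 .
$$

For general $T\in L^2$, let $\gamma$ be the standard Gaussian density. Put $p_j(y)=\mathbb E[T_a^j\,\gamma(y-\sqrt s\,T)]$ for $j=0,1,2$. Then

$$
\mathbb E\hat T_a^2=\int \frac{p_1^2}{p_0}\,dy,\qquad \frac{p_1^2}{p_0}\le p_2,\qquad\int p_2\,dy=\mathbb ET_a^2 .
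$$

Each $p_j(y)$ is continuous in $(s,T)\in[0,\infty)^k\times L^2$. By generalized dominated convergence, so is $\mathbb E\hat T_a^2$.

Now approximate $T$ in $L^2$ by bounded vectors. The free energies converge by part (b), and their gradients converge locally uniformly by the continuity just proved. Convexity and the derivative formula pass to the limit. ∎

## Appendix B: Smooth output channels

Let $P_{\rm out}(y|w)=e^{g(y,w)}$, with nonzero Fisher information. Suppose that $|\partial_w^2g|\le2c$ for all $y$ and all $|w|<4w_0$, where $0<w_0\le\infty$. We check (C) on $J=(-w_0,w_0)$.

With $S=\partial_wg(\cdot,0)$, Taylor's formula gives $|\log\ell_w-wS|\le cw^2$. So $(\ell_w-1)/w\to S$. Since $\mathbb E_{P_0}\ell_w=1$, we also have $\mathbb E_{P_0}e^{wS}\le e^{cw^2}$ for $|w|<4w_0$. For $w\in J$, Jensen's inequality then gives

$$
D(P_w\|P_0)\le\log\mathbb E_{P_0}\ell_w^2\le6cw^2 .
$$

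Finally, $D(P_w\|P_0)=\mathbb E_{P_0}h(\ell_w-1)$, with $h$ as in Lemma 6. For $|w|\le w_1=\min(w_0,1)$,

$$
\frac{h(\ell_w-1)}{w^2}\le\frac{(\ell_w-1)^2}{w^2}\le(|S|+c)^2e^{2w_1|S|+2c}.
$$

The right side is integrable, so dominated convergence gives $D(P_w\|P_0)/w^2\to\frac12\mathbb E_{P_0}S^2$.
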